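# Detecting a Collision Entropy Drop When the Healthy Source Has State, and Applications to Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision-based anomaly detectors are analyzed under the assumption that a healthy source is stateless. We determine what it costs to drop this assumption. Our healthy source keeps $s$ bits of state, and each output has collision entropy at least $M$ given the state. The detector may raise a false alarm with probability $\epsilon\le 1/4$. It must catch, with probability $1/2$, every i.i.d. source of entropy at most $M-\delta$, where $M-\delta\ge1$.

For $\delta\le1$ and alphabets of size at least $2^{M+3}$, the optimal number of samples is
$$\Theta\left(\frac{2^{M/2}\log(1/\epsilon)}{\delta^2}+\frac1\delta\min\left\{\sqrt{\frac{2^Ms}{\log(2/\delta)}},\ 2^M\right\}\right).$$
For larger drops and fixed $\epsilon$ we also obtain tight bounds. There, state costs only a constant factor exactly when the entropy falls to $\frac23M+O(1)$ or below. For unrestricted state, fixed $\delta$ and $M\to\infty$ we find the exact leading constant.

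**Keywords:** Collision Entropy, Block Sources, Health Tests, Anomaly Detection

## 1 Introduction

### 1.1 Collision Entropy and Health Tests

Collision entropy measures how much randomness universal hashing can extract from a source. A fall in this entropy signals an attack on a random number generator, or a flood of packets at a firewall [XLZ11]. With these uses in mind, Skórski [Skó] considered sources with a known nominal entropy $M$. He gave the bound $O(2^{M/2}\delta^{-2}\log(1/\epsilon))$ on the time needed to notice a loss of $\delta$ bits. Following the testable designs of Bucci and Luzzi [BL05], his source is *stateless*: its outputs are independent and identically distributed.

Extraction does not need this assumption. It suffices that every output has high entropy given the past [CG88, CV08]. A generator that remembers something, but still delivers fresh entropy, is doing its job and should not trigger an alarm.

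### 1.2 Detecting Entropy Drops

We therefore ask how much of the speed of collision testing comes from statelessness.

> **The price of state:** How many samples are needed to detect an entropy drop, if the alarm must stay silent on every healthy source with $s$ bits of state?

**Why state matters.** Here is the intuition. A source that remembers $r$ of its outputs can repeat one of them with probability about $\sqrt{r2^{-M}}$ per step and keep entropy close to $M$. In $n$ steps this gives $n\sqrt{r2^{-M}}$ collisions. The roughly $n^22^{-M}$ collisions caused by an attack stand out only when $n\gg\sqrt{2^Mr}$.

Algorithm 1 is our detector. Throughout the paper we write
$$H=M-\delta,\qquad \gamma=\min\{\delta,1\},\qquad b=\max\{\delta,\log(2/\delta)\},\qquad D=2^{2H-M},$$
and $c_0>0$ is a small universal constant.

---
**Algorithm 1: Entropy Drop Detector**

**Input:** entropy level $M$, drop $\delta$, false alarm probability $\epsilon$, state bound $s$, access to the source
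**Output:** alarm or no alarm

1. $\eta\leftarrow c_0\gamma$, $\ \ell\leftarrow\ln(6/\epsilon)$, $\ B\leftarrow2^{1-H/2}$, $\ J\leftarrow\lfloor\eta^{-1/4}\rfloor$
2. $t\leftarrow$ the least multiple of $J$ with $t\ge\ell/(\eta^2B)$ and $t\ge\eta^{-1}\sqrt{D\min\{s/b,D\}}$
3. $\tau\leftarrow1/(\eta t)$; $\ \tau_0\leftarrow\tau/\log J$ if $\delta\le1$, and $\tau_0\leftarrow\tau$ otherwise
4. $f,g,h\leftarrow$ the empirical distributions of three consecutive blocks of $t$ outputs
5. **foreach** symbol $x$:
   - **if** $f(x)>\tau$ or $s\ge bD$, call $x$ *heavy* and set $\beta(x)\leftarrow1$, $c(x)\leftarrow\infty$
   - **else if** $f(x)>\tau_0$, call $x$ *middle* and set $\beta(x)\leftarrow f(x)/\tau$, $c(x)\leftarrow3f(x)$
   - **else** call $x$ *light* and set $\beta(x)\leftarrow0$, $c(x)\leftarrow3\tau_0$
6. $\Pi\leftarrow\sum_x\beta(f-g)^2+\sum_x(g-c)_+^2+\eta\sum_{x\text{ middle}}f^2$
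7. $S\leftarrow(1-\eta)\sum_x\min\{g,B\}\,h-2^{-\delta}\Pi$
8. **alarm** if $S\ge(1-\gamma/16)2^{-H}$
---

**How the algorithm works.** Line 7 counts collisions between the second and third blocks. A healthy source can inflate this count by remembering which symbols happened to be overrepresented in the second block. For frequent symbols, the penalty $\Pi$ measures those fluctuations and cancels the possible gain. For rare symbols, a gain requires remembering many of them, which the state bound forbids.

### 1.3 Our Contribution

Let $T_s$ be the least number of samples with which a detector can achieve both of the following (see Section 2 for formal definitions).

- It raises an alarm with probability at most $\epsilon$ on every source with $s$ bits of state whose outputs have entropy at least $M$ given the state.
- It raises an alarm with probability at least $1/2$ on every i.i.d. source of entropy at most $H$.

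Our main result gives the order of $T_s$.

**Theorem 1.** *Let $H\ge1$, $|\mathcal X|\ge2^{M+3}$, $0<\epsilon\le1/4$ and $0\le s\le\infty$.*

*(a) If $0<\delta\le1$, then, with universal constants,*
$$T_s=\Theta\left(\frac{2^{M/2}\log(1/\epsilon)}{\delta^2}+\frac1\delta\min\left\{\sqrt{\frac{2^Ms}{\log(2/\delta)}},\ 2^M\right\}\right).$$

*(b) If $\delta>1$, then, with constants depending only on $\epsilon$,*
$$T_s=\Theta\left(2^{H/2}+\min\left\{\sqrt{2^{2H-M}s/\delta},\ 2^{2H-M}\right\}\right).$$

*Algorithm 1 achieves the upper bounds on alphabets of any size.*

Comparing the two terms in (b) gives a threshold.

**Corollary 1 (The Two-Thirds Threshold).** *In the setting of Theorem 1(b), $T_\infty=O(T_0)$ if and only if $H\le\frac23M+O(1)$.*

*Remark 1 (Some state is free).* By (a), the stateless bound $O(2^{M/2}\delta^{-2}\log(1/\epsilon))$ still holds with $\delta^{-2}\log(2/\delta)\log^2(1/\epsilon)$ bits of state.

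For unrestricted state we locate the detection time to first order. This result also covers entropies within three bits of the maximum.

**Theorem 2.** *Fix $\delta>0$ and $\xi\in(0,1)$. Let $M\to\infty$ with $2^M/|\mathcal X|\to\alpha\in[0,1)$, let $s=\infty$, and put*
$$T^*=\frac{1-\alpha}{(2^\delta-\alpha)(2^\delta-1)}\,2^M.$$
*With $(1+\xi)T^*$ samples, some detector has worst-case false alarm and miss probabilities $o(1)$. With $(1-\xi)T^*$ samples, these two probabilities sum to at least $1-o(1)$ for every detector.*

Table 1 compares the bounds.

| authors | healthy source | number of samples |
|---|---|---|
| [AOST15] | i.i.d. | $O(\lvert\mathcal X\rvert^{1/2})$ |
| [Skó, OS17, Skó26] | i.i.d. | $O(2^{M/2})$ |
| **Theorem 1** | $s$ bits of state, $1\le s\le2^M$ | $\Theta(\sqrt{2^Ms})$ |
| **Theorem 2** | unrestricted state | $(\frac12+o(1))2^M$ |

Table 1: Detecting a loss of one bit with constant error probabilities, when $|\mathcal X|/2^M\to\infty$.

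### 1.4 Related works

**Independent samples.** After [AOST15, Skó, OS17], the i.i.d. problem is well understood. Skórski [Skó26] shows that the plain birthday estimator is minimax optimal jointly in accuracy and confidence. Adar [Ada26] gives instance-optimal bounds at constant confidence, and Busa-Fekete and Syed [BS25] study sequential tests. The first term of Theorem 1(a) is the known i.i.d. rate, and its lower bound is the usual heavy-symbol argument. Garg et al. [GPSV23] test properties of independent samples that are not identically distributed. None of these guarantees covers sources that react to their own outputs.

**Dependent samples.** Entropy rate estimators for Markov chains, such as [KV16], observe the state and assume fixed transitions. Our states are hidden and our transitions may change at every step. The closest model we know is adversarial hypothesis testing [BHLP20], where each sample comes from an adaptively chosen member of a convex set. There, for a fixed alphabet and growing sample size, adaptivity does not change the optimal error exponent. Our healthy distributions also form a convex set, yet adaptivity can square the sample complexity.

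**Borrowed techniques.** The factor $\log(2/\delta)$ in our upper bound comes from the information measure that Braverman, Garg and Woodruff introduced for the coin problem [BGW20]. Lemma 6 adapts their argument to dependent vectors and makes it a high-probability statement, using inner product sketches in the spirit of [KNR99]. Absorbing fluctuations into a negative quadratic term is standard for the square loss (see [LRS15]). The lower bounds use the classical Pólya urn [BM73].

### 1.5 Applications

Theorem 1 determines the optimal delay of a continuously running health test. It also shows how persistent flows can limit entropy-based DDoS detection. Both are discussed in Section 4.

### 1.6 Organization

Section 2 contains the definitions and auxiliary facts. Both theorems are proved in Section 3. Section 4 gives the applications and Section 5 concludes.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Distributions on the finite alphabet $\mathcal X$ are treated as vectors, and $\|\cdot\|$ is the Euclidean norm. Products and minima of vectors are taken coordinatewise, and $z_+=\max\{z,0\}$. We put
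$$\kappa=2^{-M},\qquad R=2^\delta,\qquad\text{so that}\qquad 2^{-H}=R\kappa=B^2/4,\qquad 1/D=R^2\kappa .$$

**Definition 1 (Collision Entropy).** *The collision probability of $p$ is $p_2=\|p\|^2$, and its collision entropy is $H_2(p)=-\log p_2$.*

**Definition 2 (Healthy Source).** *A source with $s$ bits of state has at most $2^s$ states and a fixed initial state $\sigma_0$. At step $i$ it draws the pair $(X_i,\sigma_i)$ from a distribution depending only on $i$ and $\sigma_{i-1}$, and outputs $X_i$. Let $q_i$ be the distribution of $X_i$ given $\sigma_{i-1}$. The source is healthy if $H_2(q_i)\ge M$ for every step and every state.*

For $s=\infty$ any finite number of states is allowed. Over a finite horizon the state can then hold the whole history, so all block sources of collision entropy $M$ are included.

**Definition 3 (Detection Time).** *An attack is an i.i.d. source whose distribution $p$ has $H_2(p)\le H$. The number $T_s$ is the least $n$ for which some randomized test of $n$ outputs raises an alarm with probability at most $\epsilon$ on every healthy source with $s$ bits of state, and at least $1/2$ on every attack.*

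**Lemma 1 (Exponential Inequalities).**

*(a) Let $Y_i\in[0,L]$ be a finite adapted sequence with conditional means $m_i$, and let $\mu,y>0$. With probability at least $1-e^{-y}$,*
$$\sum_iY_i\le\frac{e^\mu-1}{\mu}\sum_im_i+\frac{Ly}{\mu}.$$
*The factor $(e^\mu-1)/\mu$ is at most $e^\mu$, and at most $1+\mu$ if $\mu\le1$.*

*(b) Let $\chi$ be a random vector with mean $r$ that is always zero or a standard basis vector. If $\|v\|_\infty\le1$, then $\mathbb E e^{\langle v,\chi-r\rangle}\le\exp(\sum_xrv^2)$.*

*Proof.* By convexity, the conditional mean of $e^{\mu Y_i/L}$ is at most $\exp((e^\mu-1)m_i/L)$. Markov's inequality for the resulting supermartingale gives (a). The expectation in (b) equals $e^{-\langle v,r\rangle}(1+\sum_x r(e^v-1))$, and $e^v-1-v\le v^2$ for $|v|\le1$. ∎

**Lemma 2 (Pólya Urn).** *Let $u$ be uniform on $U\ge2$ symbols, and let $P$ be Dirichlet distributed with all parameters $\theta/U$. Then*
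$$\mathbb E\|P-u\|^2=\frac{1-1/U}{\theta+1},\qquad\frac{\operatorname{Var}\|P-u\|^2}{(\mathbb E\|P-u\|^2)^2}\le\frac4U+\frac4\theta.$$
*Draw i.i.d. samples from $P$. Given the first $j$ samples, with count vector $n_j$, the next one has distribution $Q_j=(n_j+\theta u)/(j+\theta)$. The sequence $V_j=\|Q_j-u\|^2$ is a submartingale, and $\mathbb EV_j\le j/\theta^2$.*

*Proof.* Put $a=\theta/U$. The Dirichlet moment formula gives
$$\mathbb E\|P\|^2=\frac{a+1}{\theta+1},\qquad\operatorname{Var}\|P\|^2=\frac{2(a+1)(\theta-a)}{(\theta+1)^2(\theta+2)(\theta+3)}.$$
The first two claims follow from $\|P-u\|^2=\|P\|^2-1/U$. The vector $Q_j$ is the posterior mean of $P$, hence a martingale. The Dirichlet-multinomial variance gives $\mathbb EV_j=\frac{j}{j+\theta}\cdot\frac{1-1/U}{\theta+1}$. ∎

**Lemma 3 (Empirical Distributions).** *Let $g$ be the empirical distribution of $t$ i.i.d. samples from $p$. Let $u$ be uniform on $\mathcal X$ and $d=\|p-u\|^2$. Then*
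$$\mathbb E|\langle g-u,p\rangle-d|\le\frac{p_2^{3/4}}{\sqrt t},\qquad\mathbb E\left|\|g-u\|^2-d-\frac1t\right|\le\frac{2p_2^{3/4}}{\sqrt t}+\frac{4\sqrt{p_2}}t.$$

*Proof.* We have $\langle g-u,p\rangle-d=\langle g-p,p-u\rangle$. This is centered, with variance at most $\sum_xp(p-u)^2/t\le p_2^{3/2}/t$.

For the second claim it remains to compare $\|g-p\|^2$ with $1/t$. Write $g-p=\frac1t\sum_iZ_i$, where $Z_i$ is the centered indicator vector of sample $i$. Each $\|Z_i\|^2$ is within $2\sqrt{p_2}$ of $1$. The terms $\langle Z_i,Z_j\rangle$ with $i<j$ are centered and uncorrelated. Each is an orthogonal projection of $\mathbf 1\{X_i=X_j\}$, so it has second moment at most $p_2$. They contribute at most $\sqrt{2p_2}/t$ in mean absolute value. ∎

## 3 Main Result

We state the key lemmas and deduce Theorem 1 from them. Their proofs, and the proof of Theorem 2, follow. In the proofs of Lemmas 4 and 5, hidden constants do not depend on $c_0$.

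**Lemma 4 (Attacks Are Detected).** *On every attack, Algorithm 1 raises an alarm with probability at least $1/2$.*

**Lemma 5 (False Alarms Are Rare).** *On every healthy source with $s$ bits of state, Algorithm 1 raises an alarm with probability at most $\epsilon$.*

Lemma 5 rests on the next inequality. A union bound over the final state would give $s$ in place of $s/\log J$. The saving comes from the state being small at every intermediate time too.

**Lemma 6 (Small State Has Small Correlation).** *Let $J\ge2$, $\ell\ge1$, and let $\sigma_0$ be fixed. For $j=1,\dots,J$, draw $(\zeta_j,\sigma_j)$ from a finitely supported distribution depending only on $j$ and $\sigma_{j-1}$. Suppose that each $\sigma_j$ takes at most $2^s$ values, that $\zeta_j\in\mathbb R^m$, and that*
$$\mathbb E[e^{\langle v,\zeta_j\rangle}\mid\sigma_{j-1}]\le e^{\|v\|^2/2}\quad\text{for all }v\in\mathbb R^m.$$
*Let $w\in\mathbb R^m$ be a function of $\sigma_J$. Then, with probability at least $1-e^{-\ell}$,*
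$$\Big\langle w,\sum_j\zeta_j\Big\rangle\le\|w\|\sqrt{J\Lambda},\qquad\text{where }\Lambda=O\Big(\frac s{\log J}+\frac mJ+J^4\ell\Big).$$

For the lower bounds, assume the hypotheses of Theorem 1. Call a healthy source *$n$-hard* if every test of $n$ outputs that catches each attack with probability at least $1/2$ raises an alarm on this source with probability greater than $\epsilon$.

**Lemma 7 (Stateless Lower Bound).** *For a universal $c_1>0$, an $n$-hard i.i.d. healthy source exists if $\delta\le1$ and $n\le c_12^{M/2}\delta^{-2}\log(1/\epsilon)$, or if $\delta>1$ and $n\le c_12^{H/2}$.*

**Lemma 8 (Urns Imitate Attacks).** *There are universal constants $m_0,c_2,C_2>0$ with the following property. For every integer $m$ with $m_0\le m\le D$ and every $n\le c_2\sqrt{mD}/\gamma$, there is an $n$-hard healthy source with at most $C_2mb$ bits of state.*

*Proof (of Theorem 1).* Lemmas 4 and 5 give
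$$T_s\le3t=O\left(2^{H/2}\gamma^{-2}\log(1/\epsilon)+\gamma^{-1}\sqrt{D\min\{s/b,D\}}\right).$$
This is the claimed bound in both cases, because $2^H$ and $D$ are $\Theta(2^M)$ when $\delta\le1$.

Lemma 7 matches the first term. For the second, take $m=\lfloor\min\{s/(C_2b),D\}\rfloor$. If $m\ge m_0$, apply Lemma 8. Otherwise the second term is $O(\sqrt D/\gamma)$, and the first term dominates it since $D\le2^H$. ∎

### 3.1 Proofs of the Upper Bounds

Write $\bar f=\min\{f,B\}$ and $\bar g=\min\{g,B\}$. For small $c_0$ the parameters satisfy
$$Bt\ge\eta^{-2},\qquad\tau\le B/2,\qquad t\tau_0\ge\eta^{-1/2}\ge2,\qquad\frac{\tau_0}{\max\{1,\delta\}}\le\frac{4\tau}b.\tag{1}$$

*Proof (of Lemma 4).* Put $\tilde p=\min\{p,B/2\}$ and $\rho=\langle\tilde p,p\rangle$. Considering separately whether some $p(x)$ exceeds $B/2$, we get
$$\rho\ge B^2/4=2^{-H},\qquad\max_xp(x)\le2\rho/B.$$

**The collision term.** Keep each sample $x$ of the second block with probability $\tilde p(x)/p(x)$, and let $t\tilde g$ be the counts of the kept samples. Then $\bar g\ge\tilde g-(\tilde g-B)_+$. The variable $\langle\tilde g,h\rangle$ has mean $\rho$, and its variance is at most
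$$\frac\rho{t^2}+\frac1t\sum_x(\tilde p^2p+\tilde pp^2)\le\frac{\rho}{t^2}+\frac{4\rho^2}{Bt}\le\frac{8\rho^2}{Bt}.$$
Moreover $(\tilde g-B)_+\le(\tilde g-\tilde p)^2/(2B)$, so $\mathbb E\langle(\tilde g-B)_+,h\rangle\le\rho/(2Bt)$. By (1),
$$\mathbb E(\rho-\langle\bar g,h\rangle)_+=O(\eta\rho).$$

**The penalty.** If $s\ge bD$, then $\Pi=\|f-g\|^2$ and $t\ge D/\eta$. Hence $\mathbb E\Pi/R\le2/(Rt)\le2\eta\rho$.

Otherwise fix $x$, and put $F=tf(x)$, $G=tg(x)$, $N=F+G$ and $\mu=tp(x)$. Given $N$, the count $G$ is hypergeometric. Its variance and Hoeffding's inequality give
$$\mathbb E[(F-G)^2\mid N]\le N,\qquad\Pr[G\ge3N/4\mid N]\le e^{-N/8}.$$
We bound the three contributions of $x$ to $t^2\,\mathbb E\Pi$.

- Since $\beta>0$ forces $F\ge2$, we have $\beta\le\min\{1,2\eta(N-1)_+\}$. The first contribution is at most $\min\{2\mu,8\eta\mu^2\}$.
- If $g>c$, then $G\ge3N/4$ and $N\ge\eta^{-1/2}$. For such $N$ we have $N^2e^{-N/8}=O(\eta)$. The second contribution is therefore $O(\eta\Pr[N\ge2])=O(\eta\min\{\mu,\mu^2\})$.
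- If $x$ is middle, then $F^2\le\min\{2F(F-1),F/\eta\}$. The third contribution is at most $\min\{2\eta\mu^2,\mu\}$.

Each contribution is $O(\eta t^2p\min\{p,\tau\})$. Since $\tau\le B/2$, summing over $x$ gives $\mathbb E\Pi=O(\eta\rho)$.

By Markov's inequality, $S\ge(1-O(\eta))\rho$ with probability at least $1/2$. For small $c_0$ this exceeds the threshold in Line 8. ∎

*Proof (of Lemma 6).* We may assume $\|w\|\le1$ and prove the bound $\sqrt{J\Lambda}$. Put $\zeta=\sum_j\zeta_j$. Information is measured in nats.

**Step 1: events decided by the final state.** We show that if $A$ is determined by $\sigma_J$ and $\Pr[A]\ge e^{-\ell}$, then
$$\mathbb E[\langle w,\zeta\rangle\mid A]=O\big(\sqrt{Js/\log J+J\ell}\big).\tag{2}$$

Work under the law conditioned on $A$. Under this law, $(\zeta_j,\sigma_j)$ still depends on the past only through $\sigma_{j-1}$. Let $K_j$ be the expected relative entropy of the new law of $\zeta_j$ given $\sigma_{j-1}$ with respect to the original one. The chain rule gives $\sum_jK_j\le\ell$.

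Set $\sigma_i=\sigma_J$ for $i>J$. For $j\le\min\{i,J\}$, the Markov property gives
$$I(\zeta_j;\sigma_i\mid\sigma_{j-1})\le \mathsf H(\sigma_i\mid\sigma_{j-1})-\mathsf H(\sigma_i\mid\sigma_j),$$
where $\mathsf H$ is Shannon entropy. For each $i$, the sum over $j$ telescopes to at most $s$. So the numbers
$$I_d=\sum_{j=1}^JI(\zeta_j;\sigma_{j+d-1}\mid\sigma_{j-1})$$
satisfy $\sum_{d=1}^JI_d\le2Js$. As $\sum_{d\le J}1/d\ge\ln J$, we can fix $d\le J$ with $dI_d\le2Js/\ln J$.

Put $Y_j=\mathbb E[\zeta_j\mid\sigma_{j-1},\sigma_{j+d-1}]$ and $\mu_j=\mathbb E[\zeta_j\mid\sigma_{j-1}]$. By the variational formula for relative entropy, a law with mean $y$ has relative entropy at least $\|y\|^2/2$ from the original conditional law of $\zeta_j$. Therefore
$$\sum_j\mathbb E\|Y_j\|^2\le2(I_d+\ell),\qquad\sum_j\mathbb E\|\mu_j\|^2\le2\ell.$$

Given $(\sigma_{j-1},\sigma_{j+d-1})$, the vectors $w$ and $\zeta_j$ are independent. Hence $\mathbb E\langle w,\zeta\rangle\le\mathbb E\|\sum_jY_j\|$. Within each residue class of $j$ modulo $d$, the vectors $Y_j-\mu_j$ are martingale differences. It follows that
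$$\mathbb E\Big\|\sum_j(Y_j-\mu_j)\Big\|^2\le2d(I_d+\ell)\le\frac{4Js}{\ln J}+2J\ell.$$
Together with $\mathbb E\|\sum_j\mu_j\|^2\le2J\ell$, this proves (2).

**Step 2: letting the state recognize the bad event.** Return to the original law. Averaging the hypothesis over $v\sim N(0,\frac12 \mathrm{Id})$ gives $\mathbb Ee^{\|\zeta_j\|^2/4}\le2^{m/2}$. Put $L^2=2m+4\ell+4\ln(4J)$. Then all $\|\zeta_j\|\le L$, except with probability $e^{-\ell}/4$.

Take independent standard Gaussian vectors $G_1,\dots,G_k$. The *sketch* of a vector $z$ with $\|z\|\le L$ consists of $\|z\|$, rounded down to a multiple of $L/(2J)$, and the signs of the numbers $\langle z,G_l\rangle$. A longer vector is recorded as "too long". For $z\ne0$ and fixed $w$, the variables
$$\sqrt{\pi/2}\;\operatorname{sign}\langle z,G_l\rangle\,\langle w,G_l\rangle$$
are independent and sub-Gaussian with a universal constant, and have mean $\langle w,z\rangle/\|z\|$. So for some $k=O(J^2(\ell+\log J))$, the sketch and $w$ give an estimate of $\langle w,z\rangle$ with error at most $L/J$, except with probability $e^{-\ell}/(4J^2)$.

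Let $E$ be the event that some $\zeta_j$ of norm at most $L$ has a larger error. By averaging, fix the $G_l$ so that $\Pr[E]\le e^{-\ell}/(4J)$. Append the sketches of $\zeta_1,\dots,\zeta_j$ to $\sigma_j$. The enlarged process satisfies the hypotheses of the lemma with $s+O(J^4\ell)$ bits.

Suppose now that $y\ge2L$ and $\Pr[\langle w,\zeta\rangle>y]>e^{-\ell}$. Let $A$ be the event that no vector is too long and the $J$ estimates sum to more than $y-L$. The enlarged final state determines $A$, and $\Pr[A]\ge e^{-\ell}/2$. Thus $\Pr[E\mid A]\le1/(2J)$.

On $A\setminus E$ we have $\langle w,\zeta\rangle\ge y-2L$, and on all of $A$ we have $\langle w,\zeta\rangle\ge-JL$. So $\mathbb E[\langle w,\zeta\rangle\mid A]\ge(y-3L)/2$. Applying (2) to the enlarged process, with $\ell+1$ in place of $\ell$, yields $y^2=O(Js/\log J+m+J^5\ell)$. ∎

*Proof (of Lemma 5).* We discard at most six events, each of probability at most $e^{-\ell}=\epsilon/6$.

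**Step 1: a deterministic inequality.** Let $a$ be $R$ times the average of $q_i$ over the third block, so that $\|a\|^2\le R^2\kappa$. Lemma 1(a), applied to $\bar g(X_i)$ on that block with $\mu=\eta$, gives
$$RS\le\langle\bar g,a\rangle-\Pi+\frac{RB\ell}{\eta t}.\tag{3}$$

Put $a'=\min\{a,c\}$ and $\psi(v)=gv-v^2/2$, coordinatewise. Completing squares gives
$$\bar ga-\tfrac12a^2\le\psi(a')+\tfrac12(g-c)_+^2,$$
$$\bar ga-\tfrac12a^2\le\psi(\bar f)+(f-g)^2-\tfrac14(a-\bar f)^2.$$
The second line uses $(a-\bar f)^2\le2(a-\bar g)^2+2(\bar g-\bar f)^2$ and $|\bar g-\bar f|\le|g-f|$.

Combine the two lines with weights $1-\beta$ and $\beta$. On middle symbols, $\bar f=f$ and $|a-f|\ge|a'-f|$. With
$$\Sigma=\sum_{x\text{ middle}}\beta(a'-f)^2,\qquad\Phi=\sum_{x\text{ middle}}f^2,$$
we obtain
$$\langle\bar g,a\rangle-\Pi\le\tfrac12R^2\kappa+\sum_x\big[(1-\beta)\psi(a')+\beta\psi(\bar f)\big]-\tfrac14\Sigma-\eta\Phi.\tag{4}$$

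**Step 2: comparison with a predictable vector.** From now on $i$ ranges over the second block. Write $\psi=\frac1t\sum_i\psi_i$, where $\psi_i(v)(x)=v(x)\mathbf 1\{X_i=x\}-v(x)^2/2$.

Put $r_i=\min\{q_i,c\}$ if $\delta\le1$, and $r_i=0$ otherwise. The vector $y_i=(1-\beta)r_i+\beta\bar f$ is known before step $i$ and has entries in $[0,B]$. By concavity of $\psi_i$, the sum in (4) is at most
$$\frac1t\sum_i\Big(y_i(X_i)-\tfrac12\|y_i\|^2\Big)+E_{\rm light}+E_{\rm mid}.$$
Here $E_{\rm light}$ and $E_{\rm mid}$ are the sums of $\frac1t\sum_i(1-\beta)(\psi_i(a')-\psi_i(r_i))$ over the light and the middle symbols.

Since $(1+\eta)\langle y_i,q_i\rangle-\frac12\|y_i\|^2\le\frac12(1+\eta)^2\kappa$, Lemma 1(a) gives
$$\frac1t\sum_i\Big(y_i(X_i)-\tfrac12\|y_i\|^2\Big)\le\tfrac12(1+\eta)^2\kappa+\frac{B\ell}{\eta t}.\tag{5}$$

If $s\ge bD$, all symbols are heavy, so $E_{\rm light}=E_{\rm mid}=0$ and we go to Step 5.

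Otherwise, draw in advance one independent run of the third block from each state. Let the source use the run that belongs to the state it reaches after the second block. This does not change its law. Condition on these runs and on the first block, including its states. Now $a$ is a function of the state at the end of the second block, and takes at most $2^s$ values.

**Step 3: light symbols.** Suppose first that $\delta>1$. Let $v$ be a possible value of $a'$ restricted to the light symbols. Apply Lemma 1(a) to $v(X_i)\in[0,3\tau_0]$ with $\mu=\frac12\ln R\ge\delta/3$. Note that $\sqrt R\langle v,q_i\rangle-\frac12\|v\|^2\le R\kappa/2$. A union bound over $v$ gives
$$E_{\rm light}\le\tfrac12R\kappa+\frac{9\tau_0(s+\ell)}{\delta t}.\tag{6}$$
There are no middle symbols in this case, so we go to Step 5.

Now suppose that $\delta\le1$. For the analysis, mark the sample $X_i$ with probability $r_i(X_i)/q_i(X_i)$. Let $\chi_i$ be its indicator vector if it is marked, and zero otherwise. The conditional mean of $\chi_i$ is $r_i$. An unmarked sample can occur only where $r_i=c\ge a'$. Therefore, coordinatewise,
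$$\psi_i(a')-\psi_i(r_i)\le(a'-r_i)(\chi_i-r_i)-\tfrac12(a'-r_i)^2.\tag{7}$$

Fix a possible value of $a'$, and apply Lemma 1(b) to $(a'-r_i)/(6\tau_0)$ on the light symbols, where $r_i\le3\tau_0$. It shows that the right side of (7), summed over light symbols and divided by $6\tau_0$, has conditional exponential moment at most $1$. A union bound gives
$$E_{\rm light}\le6\tau_0(s+\ell)/t.\tag{8}$$

**Step 4: middle symbols ($\delta\le1$).** Restrict all vectors to the middle symbols. Their number $m$ is at most $\Phi/\tau_0^2$. By (7),
$$tE_{\rm mid}\le\sum_i\langle v_i,\chi_i-r_i\rangle+\Big\langle z,\sum_i(\chi_i-r_i)\Big\rangle,$$
where $v_i=(1-\beta)(f-r_i)$ and $z=(1-\beta)(a'-f)$. The entries of both vectors are at most $2f\le2\tau$ in absolute value.

The vectors $v_i$ are predictable, and $\sum_xr_iv_i^2\le12\tau\Phi$. Applying Lemma 1(b) to $\eta v_i/(36\tau)$ bounds the first sum by $\eta t\Phi/3+36\tau\ell/\eta$.

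For the second sum, cut the block into $J$ equal segments. Put $\nu(x)=tf(x)/J$, and note that $\nu(x)\ge J$ by (1). Let $N_{jx}$ count the marked copies of $x$ in segment $j$. Let $Z_j(x)$ be the sum of $\chi_i(x)-r_i(x)$ over segment $j$, stopped as soon as at least $9\nu(x)$ marked copies of $x$ have appeared in it.

The numbers $r_i(x)$ sum to at most $3\nu(x)$ over a segment. Hence $|Z_j|\le10\nu$, and stopping changes the second sum by at most $2\tau\Gamma$, where
$$\Gamma=\sum_{j,x}N_{jx}\mathbf 1\{N_{jx}\ge9\nu(x)\}.$$
For any set $\mathcal T$ of pairs $(j,x)$ we have $\mathbb E\exp(\sum_{\mathcal T}N_{jx})\le\exp(3(e-1)\sum_{\mathcal T}\nu(x))$. Summing over all such sets,
$$\mathbb Ee^{\Gamma/3}\le\sum_{\mathcal T}\mathbb E\exp\Big(\sum_{(j,x)\in\mathcal T}(N_{jx}-6\nu(x))\Big)\le(1+e^{-0.8J})^{Jm}.$$
As $J$ is large for small $c_0$, we may assume $\Gamma\le3\ell+m/J$.

Next, given the past before segment $j$, every vector $v$ satisfies $\mathbb Ee^{\langle v,Z_j\rangle}\le\exp(10\sum_x\nu v^2)$. To see this, use Lemma 1(b) on the coordinates with $|v|\le1$, and $|vZ_j|\le10\nu v^2$ on the others.

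So Lemma 6 applies to $\zeta_j=Z_j/\sqrt{20\nu}$, the states at the ends of the segments, and $w=z\sqrt{20\nu}$. Since $\|w\|^2\le20t\tau\Sigma/J$, it gives
$$\Big\langle z,\sum_jZ_j\Big\rangle\le\sqrt{20t\tau\Sigma\Lambda}\le\tfrac14t\Sigma+20\tau\Lambda.$$
Collecting terms and using $J^4\le1/\eta$,
$$E_{\rm mid}\le\tfrac14\Sigma+\tfrac13\eta\Phi+O\Big(\frac{\tau_0s}t+\frac{\tau m}{tJ}+\frac{\tau\ell}{\eta t}\Big).$$
Finally, $\tau m/(tJ)\le\eta\Phi(\log J)^2/J$. For small $c_0$ this yields
$$E_{\rm mid}\le\tfrac14\Sigma+\eta\Phi+O\Big(\frac{\tau_0s}t+\frac{B\ell}{\eta t}\Big).\tag{9}$$

**Step 5: conclusion.** Combine (3)–(6), (8) and (9), as applicable, with (1). The terms in $\Sigma$ and $\Phi$ cancel, leaving
$$RS\le\tfrac12R^2\kappa+\tfrac12(1+\eta)^2\kappa+\tfrac12R\kappa\,\mathbf 1\{\delta>1\}+O\Big(\frac{RB\ell}{\eta t}+\frac{\tau s}{bt}\Big).$$
The term $\tau s/(bt)$ is absent when $s\ge bD$. By Line 2 of the algorithm, the error is $O(\eta R^2\kappa)$.

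Divide by $R^2\kappa$. Up to $O(\eta)$, the main terms become $\frac12+\frac124^{-\delta}\le1-\frac38\delta$ if $\delta\le1$, and at most $\frac78$ if $\delta>1$. Thus
$$S\le(1-\gamma/8+O(\eta))\,2^{-H},$$
which is below the threshold for small $c_0$. ∎

### 3.2 Proofs of the Lower Bounds

*Proof (of Lemma 7).* Mix a point mass at a symbol $x_0$, with weight $\lambda$, into the uniform distribution on $\mathcal X$. The mixture has collision probability $|\mathcal X|^{-1}+\lambda^2(1-|\mathcal X|^{-1})$. Let the weights $\lambda_0<\lambda_1$ give distributions $q$ and $p$ of entropies $M$ and $H$.

If $\delta\le1$, then $q(x_0)$ and $\lambda_0$ are $\Theta(\sqrt\kappa)$, with $q(x_0)\le2^{-1/2}$, and $\lambda_1-\lambda_0=O(\delta\sqrt\kappa)$. Both distributions are uniform off $x_0$, so
$$\mathrm{KL}(p\|q)\le\frac{(p(x_0)-q(x_0))^2}{q(x_0)(1-q(x_0))}=O(\delta^2\sqrt\kappa).$$
By data processing, a successful test needs $n\,\mathrm{KL}(p\|q)\ge\frac12\ln\frac1{4\epsilon(1-\epsilon)}=\Omega(\log(1/\epsilon))$.

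If $\delta>1$, the total variation distance between $p$ and $q$ is at most $\lambda_1\le2^{-H/2}$. A successful test needs $n2^{-H/2}\ge1/4$. ∎

*Proof (of Lemma 8).* We choose a random attack and imitate it by sampling from its posterior mean. The imitation stays healthy until the posterior has learned too much.

Declare $U=\lfloor mR^2\rfloor\le2^M$ symbols *special*. Let $u$ be uniform on them, and let $u'$ be uniform on the remaining symbols, of which there are at least $7\cdot2^M$. By continuity, some $\pi\in(0,1)$ satisfies
$$\|\pi u+(1-\pi)u'\|^2=(1-\gamma/2)\kappa,$$
and then $U\kappa/4\le\pi^2\le U\kappa$.

For a distribution $P$ on the special symbols, the mixture $\pi P+(1-\pi)u'$ has collision probability $(1-\gamma/2)\kappa+\pi^2\|P-u\|^2$. Using $R-1\le\gamma R$, we see that its entropy is

- at least $M$ if $\|P-u\|^2\le\gamma/(2U)$,
- at most $H$ if $\|P-u\|^2\ge8\gamma R/U$.

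Draw $P$ as in Lemma 2 with $\theta=U/(32\gamma R)\ge m/64$. For large $m_0$, the mean of $\|P-u\|^2$ is at least $1/(2\theta)=16\gamma R/U$. By Chebyshev's inequality, the mixture is an attack with probability at least $0.9$. So the test raises an alarm with probability at least $0.45$ on the resulting outputs.

The same outputs can be generated without drawing $P$. After $j$ special outputs, sample the next output from $\pi Q_j+(1-\pi)u'$. This requires storing only the counts of the special symbols. Put
$$k=\Big\lfloor\frac{\gamma\theta^2}{40U}\Big\rfloor,\qquad\text{so that}\qquad k\le m/\gamma\quad\text{and}\quad k+1=\Omega(m/\gamma).$$
Our source follows this rule until $j>k$ or $V_j>\gamma/(2U)$. It then enters an absorbing state with uniform outputs. By construction it is healthy.

By Doob's inequality and Lemma 2,
$$\Pr\Big[\max_{j\le k}V_j>\frac{\gamma}{2U}\Big]\le\frac{2Uk}{\gamma\theta^2}\le\frac1{20}.$$
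Since $\pi\le\sqrt{m/D}$, more than $k$ special outputs occur with probability at most $n\pi/(k+1)\le1/20$, for small $c_2$. The test therefore raises an alarm on our source with probability at least $0.35>\epsilon$.

The number of states is at most $\binom{U+k}k+1$. If $\delta\le1$, then $m\le U\le4m$, and the binomial coefficient is at most $(e(1+1/\delta))^{4m}$. If $\delta>1$, then $k\le m$, and it is at most $(e(1+R^2))^m$. In both cases $O(mb)$ bits suffice. ∎

### 3.3 The Exact Constant

*Proof (of Theorem 2).* Let $u$ be uniform on $\mathcal X$, and put
$$d_0=\kappa-\frac1{|\mathcal X|},\qquad d_1=R\kappa-\frac1{|\mathcal X|},\qquad\varphi(d,t)=\frac{d^2}{d+1/t}.$$
Healthy distributions satisfy $\|q-u\|^2\le d_0$, and attacks satisfy $\|p-u\|^2\ge d_1$. The function $\varphi$ increases in both arguments. We have $\varphi(d_1,t)=d_0$ at $t=d_0/(d_1(d_1-d_0))\sim T^*$. The numbers $d_0$, $d_1$ and $1/T^*$ are all $\Theta(\kappa)$.

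**Upper bound.** Read two blocks, of lengths $t=\lfloor(1+\xi/2)T^*\rfloor$ and $t'=\lfloor\xi T^*/2\rfloor$, with empirical distributions $g$ and $h$. Fix a constant $\omega>0$ such that $\varphi(d_1,t)\ge(1+2\omega)^2d_0$ for large $M$. Let $v=(g-u)/\|g-u\|$, or $v=0$ if $g=u$. Raise an alarm if
$$\langle v,h\rangle>(1+\omega)\sqrt{d_0}.$$

For a healthy source, each $v(X_i)$ in the second block has conditional mean $\langle v,q_i-u\rangle\le\sqrt{d_0}$. Its conditional variance is at most $\max_xq_i(x)\le\sqrt\kappa$. Chebyshev's inequality for martingales bounds the false alarm probability by $\sqrt\kappa/(t'\omega^2d_0)=o(1)$.

For an attack, put $d=\|p-u\|^2\ge d_1$. Then $p_2=O(d)$ and $\varphi(d,t)=\Theta(d)$, and both errors in Lemma 3 are $O(d\kappa^{1/4})$. Hence $\langle v,p\rangle/\sqrt{\varphi(d,t)}\to1$ in probability, uniformly in $p$. Given $g$, the variable $\langle v,h\rangle$ has mean $\langle v,p\rangle$ and variance at most $\sqrt{p_2}/t'=o(d)$. So the alarm is raised with probability $1-o(1)$.

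**Lower bound.** Let $n=\lfloor(1-\xi)T^*\rfloor$. Fix a constant $\omega>0$ such that $d=(1+\omega)d_1$ satisfies $\varphi(d,n)\le(1-\omega)d_0$ for large $M$. Use Lemma 2 on the whole alphabet, with $\theta=1/d$. Then $\mathbb E\big|\|P-u\|^2-d\big|=o(\kappa)$, so $P$ is an attack with probability $1-o(1)$.

If $g$ is the empirical distribution of $n$ samples from $P$, then $V_n=(\frac n{n+\theta})^2\|g-u\|^2$. Apply Lemma 3 conditionally on $P$, and then Jensen's inequality with $\mathbb E\|P\|^2=O(\kappa)$. This gives
$$\mathbb E|V_n-\varphi(d,n)|=o(\kappa).$$
Doob's inequality for the submartingale $(V_j-\varphi(d,n))_+$ shows that $\max_{j\le n}V_j\le d_0$ with probability $1-o(1)$.

Consider the source that samples from $Q_j$, and switches to uniform outputs once $V_j>d_0$ or $j\ge n$. It is healthy. Its first $n$ outputs are within total variation distance $o(1)$ of a mixture of attacks, which proves the claim. ∎

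## 4 Applications to Sources with State

### 4.1 Continuous Health Tests for Random Number Generators

A deployed test runs until it raises an alarm, and an attack may begin at any time. Define its *delay* as the largest expected time from the start of an attack to the alarm, over all attacks, starting times and alarm-free histories.

**Corollary 2 (Optimal Delay).** *In the setting of Theorem 1, some monitor has delay at most $3T_s$ and mean time to a false alarm at least $T_s/\epsilon$ on every healthy source with $s$ bits of state. Conversely, if a monitor has delay at most $n/2$ and mean time to a false alarm greater than $n/\epsilon$ on all these sources, then $n=\Omega(T_s)$.*

*Proof.* Run an optimal detector on consecutive windows. Given the past, each window of a healthy source is again healthy, so it triggers an alarm with probability at most $\epsilon$. After an attack starts, we lose at most one partial window and then need at most two full windows on average.

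For the converse, let $n$ be below a small constant multiple of $T_s$. Lemmas 7 and 8 provide an $n$-hard source, which we restart every $n$ steps. In some window, the probability of an alarm given no earlier alarm is at most $\epsilon$. Otherwise the mean time to an alarm would be at most $n/\epsilon$.

Simulate the monitor up to that window, conditioned on no alarm, and then feed it $n$ real samples. By Markov's inequality, this test catches every attack with probability at least $1/2$. This contradicts hardness. ∎

This puts a value on the design advice of [BL05]. For a one-bit loss and fixed $\epsilon$, a generator allowed $1\le s\le2^M$ bits of state takes $\Theta(\sqrt s)$ times longer to monitor than a stateless one. By Corollary 1, there is no such cost for failures that destroy a third of the entropy.

### 4.2 DDoS Detection

Entropy-based filters watch the source addresses of incoming packets [XLZ11]. Legitimate packets belong to flows, so their addresses are dependent.

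Suppose the state of normal traffic is a table of $r\ge1$ addresses, and each address has entropy at least $M$ given the table. Then $s=r\log|\mathcal X|$. Algorithm 1 detects an i.i.d. flood that lowers the entropy by one bit using
$$O\Big(2^{M/2}\big(\log(1/\epsilon)+\sqrt{r\log|\mathcal X|}\big)\Big)$$
packets, without knowing how the table evolves. If nothing more is known about the traffic and $|\mathcal X|\ge2^{M+3}$, no filter is faster by more than a constant factor.

## 5 Conclusion

For a fixed entropy loss on a large alphabet, the detection time grows like the square root of the number of state bits of the healthy source, from $2^{M/2}$ up to $2^M$. For losses of at most one bit, our bounds are tight in the entropy, the loss, the false alarm probability and the state size.

Three limits remain. For larger losses we have not determined the optimal dependence on $\epsilon$. For bounded state, our upper bound assumes high entropy given the state, which is stronger than high entropy given the past outputs. Finally, our attacks are i.i.d. Some restriction on attacks is necessary, since no detector can distinguish a uniform source from the replay of a sequence chosen uniformly in advance.
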